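# One layer, one scattering event: the exact high-frequency risk of neural operators for the Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators are universal at fixed depth, yet shallow ones approximate the map from wave speed to Helmholtz wavefield poorly at high frequency. We determine the exact cost of limited depth for Whittle–Matérn media in the radiative transfer scaling, in dimensions two and three. Among smooth neural operators with $L$ nonlocal layers, normalized features and non-exploding gradients, the best relative mean-square error at high frequency is $\rho^{L+1}$, where $\rho$ is the albedo of the medium. The kernels are otherwise arbitrary, and a renormalized Born series is optimal. Without the gradient condition, kernels of any polynomial size still leave a positive error at every fixed depth, and the best error decays doubly exponentially in $L$. We also find the exact risk under stochastic depth. It vanishes with depth if and only if the survival probabilities are not summable.

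## 1. Introduction

Neural operators [1, 2] learn maps between function spaces by alternating integral operators and pointwise nonlinearities. Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop [3] applied them to the map from a Whittle–Matérn wave speed to the solution of the Helmholtz equation. A four-layer Fourier neural operator (FNO) left relative errors of about 16%. A much deeper residual network with stochastic depth [4] reached about 4%.

The available theory does not say why depth should help. The generalization bounds of [3] deteriorate with depth unless the survival probabilities of the layers are summable. Universality does not distinguish depths, since one hidden layer is already universal [5].

In this paper we identify an obstruction that comes from the physics. In a random medium, the waves scattered exactly $r$ times carry a fraction $(1-\rho)\rho^r$ of the energy. We prove that a stable network with $L$ nonlocal layers is asymptotically orthogonal to all waves scattered more than $L$ times. More data or a better optimizer cannot change this.

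### Our contributions

(a) We determine the optimal risk of stable neural operators at every depth $L$. It equals $\rho^{L+1}$ (Theorem 4.1).

(b) We prove a positive lower bound at every depth with no condition on gradients, for kernels bounded by any power of the wavenumber (Theorem 4.2).

(c) We compute the optimal risk under stochastic depth. The summable schedules of [3] impose an error floor that added layers cannot remove (Corollary 4.3).

## 2. Networks

Let $d\in\{2,3\}$ and $D=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. The wavenumber $k\in\mathbb N$ tends to infinity, and $m:=k^{d-1}$. The input is the random field $Z$ of Section 3, defined on a probability space $\Omega$.

We write $|\cdot|$ for the Hilbert norm of a vector or tensor at a fixed sample, and $\|\cdot\|$ for the norm of $L^2(\Omega\times D)$. For a nonnegative function $X$ on $\Omega$ or $\Omega\times D$, we write $X\prec k^a$ if $\|X\|_{L^q}=O(k^{a+\delta})$ for all $q<\infty$ and $\delta>0$.

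A *neural operator of depth $L$* is a map $\mathcal G(Z)=v_{L+1}$, where
$$
h_0=Z,\qquad v_\ell(x)=\Phi_\ell\big(x,h_0(x),\dots,h_{\ell-1}(x)\big),\qquad h_\ell=K_\ell v_\ell .
$$
The fields have real channels, and the two channels of $v_{L+1}$ form a complex number. The operators $K_1,\dots,K_L$ are integral operators with measurable matrix kernels. The local maps $\Phi_\ell$ absorb activations, multilayer perceptrons, skip connections, channelwise normalization and positional encodings. This form includes the FNO and the architectures $s$NO and $s$NO$+\varepsilon$I of [3].

Let $J_{\ell j}$ be the Jacobian of $h_\ell$ with respect to $v_j$. If $\Phi'_{\ell,i}$ denotes the derivative of $\Phi_\ell$ in the argument $h_i$, then
$$
J_{jj}=K_j,\qquad J_{\ell j}=K_\ell\sum_{j\le i<\ell}\Phi'_{\ell,i}J_{ij}. \tag{2.1}
$$

We consider families of networks indexed by $k$, with $L$ fixed.

**Assumption 2.1 (Regular families).**

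1. The number of channels is $\prec1$. Each $\Phi_\ell(x,t)$ is measurable in $x$ and smooth in $t$. For every $j\ge0$ there is $n_j$ with $\sup_{x,t}(1+|t|)^{-n_j}|\partial_t^j\Phi_\ell(x,t)|\prec1$.
2. There is a positive integer $A$ with $\sup_{x,y}|K_\ell(x,y)|\le k^A$ for large $k$.
3. The features are normalized: $|h_\ell(x)|\prec1$.

**Assumption 2.2 (Stable families).** The family is regular, and $\|J_{\ell j}\|_{\rm HS}\prec k^{d/2}$ for $1\le j\le\ell\le L$.

**Remark 2.3.** The first condition allows GELU, tanh and polynomial activations, but not ReLU. The scale $k^{d/2}$ is the Hilbert–Schmidt norm of the identity on a grid with a fixed number of points per wavelength. On such a grid, stability says that independent unit errors in the entries of $v_j$ change later layers by $k^{o(1)}$ in root mean square, to first order. We impose no bound on the resolution, the number of Fourier modes or the number of parameters.

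## 3. Time-harmonic waves in a random medium

### 3.1. Wave speed to solution map

Fix $s_0,\lambda,\nu>0$. The Whittle–Matérn spectrum and covariance are
$$
S(\xi)=s_0(1+\lambda^2|\xi|^2)^{-\nu-d/2},\qquad R(x)=\int_{\mathbb R^d}S(\xi)e^{i\xi\cdot x}\,d\xi .
$$
The function $R$ is bounded and decays exponentially. Let $Z$ be the centered Gaussian field on $D$ with covariance $\sum_{\xi\in\mathbb Z^d}k^{-d}S(\xi/k)e^{i\xi\cdot(x-y)}$. For a fixed absorption $\alpha>0$, consider
$$
-\Delta u-k^2c^{-2}u-2i\alpha k\,u=2kf,\qquad c^{-2}=1+2k^{-1/2}Z. \tag{3.1}
$$
The source $f$ is a multiple of the point source $\delta_0$ or of the plane wave $e^{ikx_1}$.

This is the radiative transfer scaling [6]. The correlation length is comparable to the wavelength, and the mean free path is comparable to the domain. The *scattering coefficient* and the *albedo* are
$$
\beta=\pi\int_{\mathbb S^{d-1}}S(\omega_0-\omega)\,d\omega,\qquad \rho=\frac{\beta}{\alpha+\beta}\in(0,1),
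$$
where $\omega_0=(1,0,\dots,0)$. The *risk* of a network is
$$
\mathcal R_k(\mathcal G)=\|\mathcal G(Z)-u\|^2/\|u\|^2 .
$$

### 3.2. Preliminaries

Put $V=k^{1/2}Z$ and $H_0=(-\Delta-k^2)/2k$. Then (3.1) reads $(H_0-V-i\alpha)u=f$. Since $H_0-V$ is self-adjoint, the inverse has norm at most $1/\alpha$ on $L^2(D)$.

**Gaussian calculus.** Let $(e_i)$ be an orthonormal basis of $\mathfrak H=L^2(D;\mathbb R)$. Let $V[e]$ be the function with Fourier coefficients $m^{-1/2}S(\xi/k)^{1/2}\hat e(\xi)$, and put $V_i=V[e_i]$. Then $V=\sum_ig_iV_i$ with independent standard Gaussians $g_i$. Set
$$
\partial_i=\partial/\partial g_i,\quad \partial_i^*=g_i-\partial_i,\quad a=\sum_iV_i\partial_i,\quad a^*=\sum_iV_i\partial_i^*,
$$
so that $V=a+a^*$. Let $\mathcal H_n$ be the $n$-th Wiener chaos with values in $L^2(D)$. For $\psi,\psi_i\in\mathcal H_n$ one has [7, Ch. 1]
$$
\sum_i\|\partial_i\psi\|^2=n\|\psi\|^2,\qquad \Big\|\sum_i\partial_i^*\psi_i\Big\|^2\le(n+1)\sum_i\|\psi_i\|^2. \tag{3.2}
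$$
For a Fourier multiplier $N$, the operator $\Sigma_N=\sum_iV_iNV_i$ is the multiplier with symbol $m^{-1}\sum_qS((p-q)/k)N(q)$. Hence, for $\psi\in\mathcal H_n$,
$$
\|Na^*\psi\|^2\le C(n+1)m^{-1}\|N\|_{\ell^2}^2\|\psi\|^2,\qquad \|a^*\psi\|^2\le C(n+1)k\|\psi\|^2. \tag{3.3}
$$

**The effective propagator.** Let $G_\zeta$ be the outgoing fundamental solution of $-\Delta-\zeta^2$ in $\mathbb R^d$. For $\zeta$ in the first quadrant,
$$
|G_\zeta(x)|\le C|\zeta|^{(d-3)/2}|x|^{-(d-1)/2}e^{-|x|\operatorname{Im}\zeta}.
$$
Define
$$
\theta=2\int_{\mathbb R^d}G_1(y)R(y)e^{-iy_1}dy,\qquad M=(H_0-i\alpha-\theta)^{-1}.
$$
The identity $\operatorname{Im}G_1(y)=\frac\pi2(2\pi)^{-d}\int_{\mathbb S^{d-1}}e^{i\omega\cdot y}d\omega$ gives $\operatorname{Im}\theta=\beta$. Therefore $\operatorname{Im}M=(\alpha+\beta)|M|^2$.

For $1\le T\le k$, let $\Gamma_T=\{p\in\mathbb Z^d:||p|-k|\le T\}$, and let $\Pi_T$ be the corresponding Fourier projection. We have $\#\Gamma_T\le CTm$ and $|M(p)|\asymp(1+|H_0(p)|)^{-1}$. Summing over shells gives
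$$
\sum_p|M(p)|^2\asymp m,\qquad \sum_{p\notin\Gamma_T}|M(p)|^2\le\frac{Cm}T,\qquad\sum_{|p|\le2k}|M(p)|\le Cm\log k. \tag{3.4}
$$
Let $\zeta^2=k^2+2k(i\alpha+\theta)$, so that $\operatorname{Im}\zeta\to\alpha+\beta$. The convolution kernel of $M$ satisfies, for $x\in[-\pi,\pi]^d$,
$$
\check M(x)=2k(2\pi)^d\sum_{n\in\mathbb Z^d}G_\zeta(x+2\pi n),\qquad|\check M(x)|\le Cm^{1/2}|x|^{-(d-1)/2}. \tag{3.5}
$$
Normalize $f$ so that $u_0:=Mf$ has norm one. For both sources, (3.4) and (3.5) give
$$
|u_0(x)|\le C|x|^{-(d-1)/2},\qquad\|(1-\Pi_T)u_0\|\le CT^{-1/2}. \tag{3.6}
$$

### 3.3. Expansion in orders of scattering

The wave scattered $r$ times is $u_r=(Ma^*)^ru_0\in\mathcal H_r$.

**Proposition 3.1 (Scattering expansion).** For each $r$, we have $\|u_r\|^2\to\rho^r$, and the projection of $u$ on $\mathcal H_r$ is $u_r+o(1)$. Moreover, $\|u\|^2\to(1-\rho)^{-1}$.

See Appendix A for the proof.

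## 4. Risk bounds at high frequency

### 4.1. Main results

**Theorem 4.1 (Exact risk of stable neural operators).** Let $L\ge1$.

(i) Every stable family of depth $L$ satisfies
$$
\liminf_{k\to\infty}\mathcal R_k(\mathcal G)\ge\rho^{L+1}.
$$

(ii) For every $\delta>0$, some stable family of depth $L$ satisfies $\limsup_k\mathcal R_k(\mathcal G)\le\rho^{L+1}+\delta$. It has quadratic local maps, at most four channels and $O(k^{d-1})$ Fourier modes per layer. For the plane wave, each $K_\ell$ is a convolution. For the point source, each is a convolution followed by a fixed spatial mask.

**Theorem 4.2 (Risk without the gradient condition).** Let $L\ge1$.

(i) Every regular family of depth $L$ with exponent $A$ satisfies
$$
\liminf_{k\to\infty}\mathcal R_k(\mathcal G)\ge\rho^{(2A+1)^{L+1}}>0 .
$$

(ii) For every $\delta>0$, some regular family of depth $L$ with $A=3d$ satisfies $\limsup_k\mathcal R_k(\mathcal G)\le\rho^{2^{L-1}+1}+\delta$.

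Thus stable networks need depth $\log(1/\varepsilon)/\log(1/\rho)+O(1)$ to reach risk $\varepsilon$. In a weakly absorbing medium this is about $(\beta/\alpha)\log(1/\varepsilon)$. Theorem 4.2(ii) shows that stability cannot be dropped from Theorem 4.1(i) when $L\ge3$.

With stochastic depth, block $\ell$ is skipped unless $X_\ell=1$. The $X_\ell$ are independent Bernoulli variables with means $\mathrm p_\ell$, and $\mathrm p_1=1$ as in [3]. Given $X$, the network $\mathcal G_X$ has depth $\sum_\ell X_\ell$.

**Corollary 4.3 (Exact risk under stochastic depth).** If each $\mathcal G_X$ is a stable family, then
$$
\liminf_{k\to\infty}\mathbb E_X\mathcal R_k(\mathcal G_X)\ \ge\ \rho\prod_{\ell=1}^L\big(1-(1-\rho)\mathrm p_\ell\big)\ \ge\ \rho^{1+\sum_\ell\mathrm p_\ell}.
$$
Residual networks with identical blocks attain the middle expression up to any $\delta>0$. That expression tends to zero as $L\to\infty$ if and only if $\sum_\ell\mathrm p_\ell=\infty$.

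**Remark 4.4 (Out-of-distribution risk).** Suppose that a family is stable under a test law with other Matérn parameters and albedo $\tilde\rho$. Whatever the training data, its limiting test risk is at least $\tilde\rho^{L+1}$. This is the optimal in-distribution risk raised to the power $\log\tilde\rho/\log\rho$.

### 4.2. Related works

The lower bounds of [8, 9] concern worst cases over classes of operators and do not separate depths. Zou, Lanthaler and Salahshoor [10] relate the difficulty of high-frequency Helmholtz problems to input sensitivity. Architectures modeled on the Born series appear in [11, 12]. We know of no earlier proof that this design is optimal, and of no earlier depth lower bound of this kind for the Helmholtz operator.

For depth separation in finite-dimensional networks, see [13, 14, 15]. Lower bounds for ReLU networks of polynomial size and larger constant depth run into open problems on threshold circuits [16]. Our use of smoothness and normalized features avoids that barrier.

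The Born terms are iterated matrix products, and our argument is inspired by depth lower bounds for such products in algebraic complexity [17, 18]. We use tensor norms in place of ranks, as Derksen [19] does for matrix multiplication.

The renormalized expansion of Proposition 3.1 is classical in kinetic theory [20, 21]; see also [22]. Our proof adapts the diagonal and off-diagonal splitting on Fock space used in [23].

## 5. Derivation of the lower bounds

Gaussian integration by parts turns the correlation of $\mathcal G$ with $u_s$ into a pairing between the $s$-th derivative of $\mathcal G$ and a product of $s$ matrices. We show that this pairing is negligible unless the network forms the product in order, one factor per layer.

### 5.1. The scattering tensor

Fix $T\ge1$ and $0<\epsilon<1$. Unless stated otherwise, constants may depend on $T$, $\epsilon$, $L$ and $s$. Write $\Pi=\Pi_T$ and $Y=\operatorname{ran}\Pi$, so that $\dim Y\le Cm$. Put
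$$
\tilde u_0=u_0\mathbf 1_{\{|u_0|\le T\}},\qquad\tilde u_{r+1}=\Pi Ma^*\tilde u_r .
$$
By (3.3), (3.4) and (3.6), for each $r$,
$$
\lim_{T\to\infty}\limsup_{k\to\infty}\|\tilde u_r-u_r\|=0. \tag{5.1}
$$
Let $P$ be the Fourier projection on $\{\epsilon k\le|\xi|\le(2-\epsilon)k\}$. Define operators on $Y$ by $B[e]=\Pi MV[Pe]\Pi$, and put $B_i=B[e_i]$. For $\mathbf i=(i_1,\dots,i_s)$, set
$$
\mathcal T_se_{\mathbf i}=B_{i_s}\cdots B_{i_2}\,\Pi MV_{i_1}\tilde u_0,\qquad U_s=\sum_{\mathbf i}\partial_{i_s}^*\cdots\partial_{i_1}^*\,\mathcal T_se_{\mathbf i},
$$
where $e_{\mathbf i}=e_{i_1}\otimes\dots\otimes e_{i_s}$.

For a tensor $W\in\mathfrak H^{\otimes s}\otimes Y$, write $\langle W,\mathcal T_s\rangle=\sum_{\mathbf i}\langle W_{\mathbf i},\mathcal T_se_{\mathbf i}\rangle$. Let $\nabla^s=(\partial_{i_1}\cdots\partial_{i_s})_{\mathbf i}$, and let $\nabla^I$ denote derivatives placed in the slots $I\subset\{1,\dots,s\}$. Integration by parts gives
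$$
\mathbb E\langle\mathcal G,U_s\rangle=\mathbb E\langle\nabla^s\Pi\mathcal G,\mathcal T_s\rangle. \tag{5.2}
$$

**Lemma 5.1 (Reduction).** Let $n_0\ge1$. If (5.2) tends to zero for all $s\ge n_0$, $T$ and $\epsilon$, then $\liminf_k\mathcal R_k(\mathcal G)\ge\rho^{n_0}$.

*Proof.* Suppose $p,q\in\Gamma_T$ and $P$ removes the frequency $q-p$. For large $k$, the point $q$ lies within $3\sqrt\epsilon\,k$ of $p$ or of $-p$. For given $p$, there are at most $C_T\sqrt\epsilon\,m$ such points. By (3.2) and induction on $s$,
$$
\limsup_k\|U_s-\tilde u_s\|\le C_{T,s}\,\epsilon^{1/4}.
$$
Let $U=\sum_{s=n_0}^nU_s$. The hypothesis gives $\|u-\mathcal G\|\,\|U\|\ge|\mathbb E\langle u,U\rangle|-o(1)$. Let $k\to\infty$, then $\epsilon\to0$, then $T\to\infty$. Proposition 3.1 and (5.1) yield
$$
\liminf_k\|u-\mathcal G\|^2\ge\sum_{s=n_0}^n\rho^s .
$$
Let $n\to\infty$ and divide by $\lim\|u\|^2=(1-\rho)^{-1}$. ∎

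**Lemma 5.2 (Norms of the factors).** We have
$$
\|B[e]\|_{\rm HS}\le Ck^{-1/2}|e|,\qquad\Big\|\sum_iB_iB_i^*\Big\|_{\rm op}+\Big\|\sum_iB_i^*B_i\Big\|_{\rm op}\le C .
$$
The map $\mathcal T_n:\mathfrak H^{\otimes n}\to Y$ has norm at most $Cm^{-1/2}$. The map $e_{\mathbf i}\mapsto B_{i_n}\cdots B_{i_1}$, from $\mathfrak H^{\otimes n}$ to the Hilbert–Schmidt operators on $Y$, has norm at most $Ck^{-1/2}$.

*Proof.* Let $\epsilon k\le|\xi|\le(2-\epsilon)k$, and suppose $|q|$ and $|q+\xi|$ both equal $k+O(1)$. The component of $q$ along $\xi$ is then $-|\xi|/2+O(1)$. The orthogonal component has squared length $k^2-|\xi|^2/4+O(k)$. Since $k^2-|\xi|^2/4\ge\epsilon k^2/2$, that length lies in an interval of bounded size.

Comparing lattice points with volume, at most $Ck^{d-2}$ pairs in $\Gamma_T$ have difference $\xi$. Hence $\|B[e]\|_{\rm HS}^2\le Cm^{-1}k^{d-2}|e|^2$, which is the first bound.

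The two sums are Fourier multipliers bounded by $Cm^{-1}\#\Gamma_T$. Also $|\mathcal T_1e|\le CT\,|V[e]|\le Cm^{-1/2}|e|$. The last two claims follow by induction on $n$ from
$$
\Big|\sum_iB_iF_i\Big|^2\le\Big\|\sum_iB_iB_i^*\Big\|_{\rm op}\sum_i|F_i|^2,
$$
which holds for vectors $F_i$ and for Hilbert–Schmidt operators $F_i$. ∎

For $s\ge2$ and an orthogonal projection $Q$ on $Y$, let $\mathcal T_s^Q$ be obtained by replacing the last factor $B_{i_s}$ with $B_{i_s}Q$.

**Lemma 5.3 (Cost of splitting the product).** Partition $\{1,\dots,s\}$ into $I_0,\dots,I_b$, where $I_0$ may be empty and $s\notin I_0$. Let $n$ be the number of *runs*, meaning maximal intervals contained in a single $I_j$. If $W_0\in\mathfrak H^{\otimes I_0}\otimes Y$ and $W_j\in\mathfrak H^{\otimes I_j}$ for $j\ge1$, then
$$
|\langle W_0\otimes\dots\otimes W_b,\mathcal T_s\rangle|\le Cm^{-1/2}k^{-(n-1)/2}\prod_j|W_j| .
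$$
The same holds for $\mathcal T_s^Q$, uniformly in $Q$.

*Proof.* For each run, apply the corresponding map of Lemma 5.2 to those slots of $W_j$. The first run becomes one $Y$-index, at a cost of $Cm^{-1/2}$ in norm. Every other run becomes two $Y$-indices, at a cost of $Ck^{-1/2}$. Inserting $Q$ preserves these bounds.

The pairing is now a full contraction of $b+1$ tensors. Adjacent runs belong to different sets and $s\notin I_0$, so every index is shared by two different tensors. Contract the tensors one at a time. By Cauchy–Schwarz, the result is at most the product of their norms. ∎

### 5.2. Derivatives of the network

**Lemma 5.4 (Automatic smoothness).** For a regular family and all $s,j\ge0$,
$$
|\nabla^sh_\ell(x)|\prec1,\qquad\big|\nabla^s\big[(\partial_t^j\Phi_\ell)(x,h_0(x),\dots,h_{\ell-1}(x))\big]\big|\prec1 .
$$
If the family is stable, then also $\|\nabla^sJ_{\ell j}\|_{\rm HS}\prec k^{d/2}$.

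*Proof.* We start with an interpolation inequality. For a smooth Hilbert-valued $F(g)$, $q\ge2$ and $0<\tau\le1$,
$$
\|\nabla F\|_{L^q}\le C_q\big(\tau^{-1}\|F\|_{L^q}+\tau\|\nabla^2F\|_{L^q}\big). \tag{5.3}
$$
We use the Maurey–Pisier rotation [24]. Let $g^t=g\cos t+g'\sin t$, with $g'$ an independent copy of $g$. Integration by parts in $g'$ and Bessel's inequality give
$$
|\mathbb E'\nabla F(g^\tau)|^2\le(\sin\tau)^{-2}\,\mathbb E'|F(g^\tau)|^2 .
$$
Also $\nabla F(g^\tau)-\nabla F(g)=\int_0^\tau\nabla^2F(g^t)[\dot g^t]\,dt$. Since $\dot g^t$ is standard Gaussian and independent of $g^t$, this difference has $L^q$ norm at most $C_q\tau\|\nabla^2F\|_{L^q}$. This proves (5.3). For fields, apply it at each $x$ and integrate.

Next, suppose that $|F|\prec1$ and that $|\nabla^sF|\prec k^{A'}$ for all $s$, with one exponent $A'$. Let $\gamma_s\in[0,A']$ be the least exponent with $|\nabla^sF|\prec k^{\gamma_s}$. Apply (5.3) to $\nabla^{s-1}F$ and optimize $\tau$ to get
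$$
\gamma_s\le\max\{\gamma_{s-1},(\gamma_{s-1}+\gamma_{s+1})/2\}.
$$
If one increment $\gamma_s-\gamma_{s-1}$ were positive, all later increments would be at least as large. This contradicts $\gamma_s\le A'$. Hence every $\gamma_s$ is zero.

We now use induction on $\ell$. The field $h_0$ is linear in $g$, and $|\nabla h_0(x)|\le C$. If the first bound holds for all layers below $\ell$, the chain rule gives the second bound for $\Phi_\ell$. It follows that $|\nabla^sh_\ell(x)|\prec k^A$ for all $s$. Since $|h_\ell(x)|\prec1$, the preceding paragraph gives $|\nabla^sh_\ell(x)|\prec1$.

Finally, (2.1) gives $\|\nabla^sJ_{\ell j}\|_{\rm HS}\prec k^{AL}$ for all $s$. Apply the same argument to $F=k^{-d/2}J_{\ell j}$. ∎

### 5.3. Proof of Theorem 4.2(i)

Fix $s\ge(2A+1)^{L+1}$. We have
$$
\nabla^s\Pi\mathcal G=\int_D\nabla^sv_{L+1}(y)\otimes\Pi\delta_y\,dy,\qquad|\Pi\delta_y|\le Cm^{1/2}.
$$
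By Faà di Bruno's formula, $\nabla^Iv_\ell(y)$ is a sum over partitions of $I$ and over channels. Each term is a derivative of $\Phi_\ell$ times a tensor product of factors $\nabla^{I'}h_j(y)$, one for each block $I'$, with $j<\ell$.

In each term, select a largest block $I'$. If it is a singleton, stop. Otherwise, either $j=0$ and the term vanishes, or we write
$$
\nabla^{I'}h_j(y)=\int_DK_j(y,y')\nabla^{I'}v_j(y')\,dy'
$$
and expand this one factor again. The procedure uses at most $L+1$ expansions and at most $L$ kernels.

Let $t_1,\dots,t_{L+1}$ be the numbers of blocks in the successive expansions, padded with ones. Then $\prod_jt_j\ge s$, and the final partition has $b=1+\sum_j(t_j-1)$ blocks. By the arithmetic–geometric mean inequality,
$$
b-1\ge(L+1)\big(s^{1/(L+1)}-1\big)\ge2A(L+1).
$$
We have written $\nabla^s\Pi\mathcal G$ as a sum of $k^{o(1)}$ integrals of product tensors, each with $I_0=\emptyset$ and at least $b$ runs. By Lemma 5.4, the integrals of the products of their norms are $\prec m^{1/2}k^{AL}$. Lemma 5.3 gives
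$$
|\langle\nabla^s\Pi\mathcal G,\mathcal T_s\rangle|\prec k^{AL-A(L+1)}=k^{-A}.
$$
Lemma 5.1 completes the proof. ∎

### 5.4. Proof of Theorem 4.1(i)

Append the layer $K_{L+1}=\Pi$, so that $h_{L+1}=\Pi\mathcal G$, and extend (2.1) to it. Then $\|J_{L+1,L+1}\|_{\rm HS}\le Cm^{1/2}$.

Multiplication by a function $\phi$, followed by $\Pi$, has norm at most $(Cm)^{1/q}\|\phi\|_{L^q}$ on $L^2(D)$ for $q\geq 2$. This follows by duality from Hölder's inequality and $\sup_x|\Pi\psi(x)|\le Cm^{1/2}|\psi|$. Hence Lemma 5.4 also gives $\|\nabla^sJ_{L+1,j}\|_{\rm HS}\prec k^{d/2}$.

Let $\Lambda_{\ell,s}$ be the integral operator from $L^2(D)$, with channels, to $Y$ whose kernel is
$$
c_{\ell,s}(y)=\mathcal T_s\big(\nabla^sh_\ell(y)\big).
$$
Its nuclear norm is
$$
\|\Lambda_{\ell,s}\|_1=\sup_O|\langle O\nabla^sh_\ell,\mathcal T_s\rangle|,
$$
where $O$ ranges over the contractions from $L^2(D)$ to $Y$.

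**Claim.** Let $\eta_\ell=4^{-\ell}/2$. For $0\le\ell\le L+1$ and $s>\min(\ell,L)$, we have $\|\Lambda_{\ell,s}\|_1\prec k^{-\eta_\ell}$.

The case $\ell=L+1$ shows that (5.2) tends to zero for all $s>L$. The theorem then follows from Lemma 5.1. We prove the claim by induction on $\ell$.

*Base case.* The operator $\Lambda_{0,s}$ vanishes for $s\ge2$. The operator $\Lambda_{0,1}$ has rank at most $Cm$ and norm at most $Cm^{-1/2}k^{-d/2}$. Its nuclear norm is therefore at most $Ck^{-1/2}$.

Now let $\ell\ge1$, $\ell'=\min(\ell,L)$, $s>\ell'$ and $\eta=\eta_{\ell-1}$. By induction,
$$
\|\Lambda_{i,s-1}\|_1\prec k^{-\eta}\qquad\text{for all }i<\ell' .
$$
The estimates below are made at a fixed sample and are uniform in $O$. Moments are taken afterwards.

*Step 1: remove the directions already computed.* For each $i<\ell'$, take the first $\lfloor k^{-\eta}m\rfloor$ left singular vectors of $\Lambda_{i,s-1}$. Let $Q$ project on the orthogonal complement of all these vectors. The remaining singular values are at most $\|\Lambda_{i,s-1}\|_1/(k^{-\eta}m)$, so
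$$
\|Q\Lambda_{i,s-1}\|_{\rm HS}\le\frac{\|\Lambda_{i,s-1}\|_1}{(k^{-\eta}m)^{1/2}}\prec k^{-\eta/2}m^{-1/2}. \tag{5.4}
$$
By Lemma 5.2,
$$
\|\mathcal T_s-\mathcal T_s^Q\|_{\rm HS}^2\le C\|(1-Q)\mathcal T_{s-1}\|_{\rm HS}^2\le C\,\frac{\operatorname{rank}(1-Q)}m\le Ck^{-\eta}.
$$
Since $|\nabla^sh_\ell|\prec1$, replacing $\mathcal T_s$ by $\mathcal T_s^Q$ changes the pairing by $\prec k^{-\eta/2}$.

*Step 2: locate where the last two slots meet.* Write $\mathbf h_j=(h_0,\dots,h_{j-1})$. The chain rule, (2.1) and $\nabla^2h_0=0$ give
$$
\nabla^2h_\ell=\sum_{j=1}^{\ell}\int_DJ_{\ell j}(\cdot,y)\,\Phi_j''(y)\big[\nabla\mathbf h_j(y),\nabla\mathbf h_j(y)\big]\,dy .
$$
Use this identity for the slots $s-1$ and $s$, and apply the remaining derivatives by Leibniz's rule. Then $\nabla^sh_\ell$ is a sum, over $j$, channels and partitions, of integrals $\int_DW_0\otimes W_1\otimes W_2\,dy$. Here $s-1\in I_1$, $s\in I_2$, and
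$$
W_0=\nabla^{I_0}\big(J_{\ell j}(\cdot,y)\Phi_j''(y)\big),\qquad W_1=\nabla^{I_1}h_i(y),\qquad W_2=\nabla^{I_2}h_{i'}(y),
$$
with $i,i'<j$ and channel indices suppressed. By Lemma 5.4 and Cauchy–Schwarz,
$$
\int_D|W_0||W_1||W_2|\,dy\prec\begin{cases}k^{d/2},&j\le L,\\ m^{1/2},&j=L+1.\end{cases}
$$

*Step 3: estimate the three kinds of terms.* If $j=L+1$, there are at least two runs. By Lemma 5.3, the term contributes $\prec m^{1/2}m^{-1/2}k^{-1/2}=k^{-1/2}$.

If $j\le L$ and $I_1\ne\{1,\dots,s-1\}$, there are at least three runs. The term contributes $\prec k^{d/2}m^{-1/2}k^{-1}=k^{-1/2}$.

In the remaining terms, $j\le L$, $I_0=\emptyset$, $I_1=\{1,\dots,s-1\}$ and $I_2=\{s\}$. In particular $i<\ell'$. The integrand of the pairing is
$$
\big\langle OW_0,\,B[W_2]\,Qc_{i,s-1}(y)\big\rangle .
$$
By Lemma 5.2 we have $|Qc_{i,s-1}(y)|\le Cm^{-1/2}|W_1|$, so the integrand is at most
$$
Ck^{-1/2}m^{-1/4}\,|W_0|\,|W_2|\,|W_1|^{1/2}\,|Qc_{i,s-1}(y)|^{1/2}.
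$$
Apply Hölder's inequality in $y$ with exponents $2,4,4$. The first factor is $|J_{\ell j}(\cdot,y)|$, the second is $|Qc_{i,s-1}(y)|^{1/2}$, and the third collects the rest. By (5.4), the term contributes
$$
\prec k^{-1/2}m^{-1/4}\cdot k^{d/2}\cdot\big(k^{-\eta/2}m^{-1/2}\big)^{1/2}=k^{-\eta/4}.
$$
Adding all contributions gives $\|\Lambda_{\ell,s}\|_1\prec k^{-\eta/4}=k^{-\eta_\ell}$. ∎

The upper bounds and Corollary 4.3 are proved in Appendix B.

## 6. Summary and discussion

For stable neural operators, each nonlocal layer accounts for exactly one more order of scattering. The albedo therefore fixes the depth required for a given accuracy. Stochastic depth enters only through the number of surviving layers, and the summability condition that keeps the bounds of [3] finite prevents the risk from vanishing.

The results have limits. They hold at fixed depth as $k\to\infty$, on a torus with absorption. They do not predict the numerical errors of [3], which were obtained at fixed contrast with other boundary conditions. Feature normalization and stability are hypotheses on the network under the input law. ReLU activations are not covered, and the bases of the exponents in Theorem 4.2 do not match.

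## Appendix A. Proof of Proposition 3.1

The commutation relation $[\partial_i,\partial_j^*]=\delta_{ij}$ gives
$$
aNa^*=\Sigma_N+\Xi_N,\qquad\Xi_N=\sum_{i,j}\partial_j^*V_iNV_j\partial_i .
$$

**Lemma A.1 (Self-energy and exchange).** Let $N=M$, or let $N=\Pi_TM$ with $T$ fixed. On $\mathcal H_n$, for $1\le T'\le k$,
$$
\|\Xi_N\|_{\rm op}\le Cn\log k,\qquad\|\Xi_N\Pi_{T'}\|_{\rm op}\le Cn\sqrt{T'}\,k^{-1/4},
$$
with $C$ independent of $n$ and $T'$. Moreover, $|\Sigma_M(p)|\le C\log k$ for all $p$, and $\Sigma_M(p)\to\theta$ uniformly for $p\in\Gamma_{k^{1/4}}$.

*Proof.* By (3.2), it suffices to bound the block operator $(\psi_i)_i\mapsto(\sum_iV_iNV_j\psi_i)_j$ on $\mathfrak H\otimes L^2(D)$ and multiply by $n$. In the Fourier basis of both factors, this operator preserves the total frequency $\bar p$. On the fiber $\bar p$, its entry from wave frequency $p$ to wave frequency $p'$ is
$$
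m^{-1}S\Big(\frac{\bar p-p}k\Big)^{1/2}S\Big(\frac{p'-\bar p}k\Big)^{1/2}N(p+p'-\bar p).
$$
The part of $N$ on $\{|q|\le2k\}$ contributes at most $C\log k$, by Schur's test and (3.4). The rest of $N$ is bounded by $C/k$. It contributes a Hilbert–Schmidt norm of at most $C(km)^{-1}\sum_\xi S(\xi/k)\le C$. The same splitting bounds $\Sigma_M$.

Now restrict $p$ to $\Gamma_{T'}$ and take $N=M$. By Plancherel, the norm is at most $Cm^{-1}\sup|\check M\psi|$, where the supremum is over unit vectors $\psi\in\operatorname{ran}\Pi_{T'}$. These satisfy $\sup_x|\psi(x)|^2\le CT'm$. Splitting the integral at $|x|=k^{-1/2}$ and using (3.5) gives
$$
|\check M\psi|^2\le Cm\big(m^{1/2}+T'mk^{-1/2}\big)\le Cm^2T'k^{-1/2}.
$$
For $N=\Pi_TM$, use the entrywise bound $|N|\le C_T\operatorname{Im}M$. The kernel of $\operatorname{Im}M$ obeys the same estimate as $\check M$.

Finally,
$$
\Sigma_M(p)=(2\pi)^{-d}k\int_{\mathbb R^d}\check M(x)R(kx)e^{-ip\cdot x}dx .
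$$
Insert the series in (3.5). The terms $n\ne0$ contribute $O(k^2k^{(d-3)/2}k^{-d})=O(m^{-1/2})$, by the decay of $G_\zeta$ and $R$. The term $n=0$ equals
$$
2\int_{\mathbb R^d}G_{\zeta/k}(y)R(y)e^{-ip\cdot y/k}dy .
$$
By rotational symmetry and dominated convergence, it tends to $\theta$ uniformly as $|p|/k\to1$. ∎

*Proof of Proposition 3.1.* Put $x_r=\|u_r\|$, $x_{-1}=1$, $n=\lceil\log^2k\rceil$ and $T'=k^{1/4}$. By (3.3), (3.4) and (3.6),
$$
\|(1-\Pi_{T'})u_r\|\le C\sqrt{r+1}\,k^{-1/8}x_{r-1}.
$$
Split $u_r$ with $\Pi_{T'}$ and apply Lemma A.1. There is a sequence $\epsilon_k\to0$ such that, for all $r\le n$,
$$
\|(aMa^*-\theta)u_r\|\le\epsilon_k(x_r+x_{r-1}). \tag{A.1}
$$
The identity $\operatorname{Im}M=(\alpha+\beta)|M|^2$ gives $(\alpha+\beta)x_{r+1}^2=\operatorname{Im}\mathbb E\langle u_r,aMa^*u_r\rangle$, with the inner product linear in its second argument. Hence
$$
|x_{r+1}^2-\rho x_r^2|\le C\epsilon_kx_r(x_r+x_{r-1}).
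$$
Fix $\tau\in(\sqrt\rho,1)$. Induction gives $x_r\le\tau^r$ for all $r\le n$ when $k$ is large. It also gives $x_r^2\to\rho^r$ for each fixed $r$.

Using $V=a+a^*$ and $M^{-1}u_{r+1}=a^*u_r$, we compute
$$
(H_0-V-i\alpha)\sum_{r=0}^nu_r=f+(\theta-a^*)u_n-\sum_{r<n}(aMa^*-\theta)u_r .
$$
By (3.3) and (A.1), the right side differs from $f$ by at most $C\sqrt{nk}\,\tau^n+C\epsilon_k$, which tends to zero. The resolvent bound $1/\alpha$ yields $\|u-\sum_{r\le n}u_r\|\to0$. The assertions follow from the orthogonality of the chaoses and the bound $x_r\le\tau^r$. ∎

## Appendix B. Proofs of the upper bounds

### B.1. Proof of Theorem 4.1(ii)

Fix $T$, and write $N=\Pi M$ and $\Sigma=\Sigma_N$. Both are bounded uniformly in $k$. Starting from $y_{-1}=0$ and $y_0=\tilde u_0$, define
$$
w_{r+1}=N(Vy_r-\Sigma y_{r-1}),\qquad y_{r+1}=\chi_{r+1}w_{r+1}, \tag{B.1}
$$
where $\chi_r$ is the indicator of $\{x:\mathbb E|w_r(x)|^2\le\log k\}$. The network outputs $\sum_{r=0}^Ly_r$.

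*Accuracy.* Put $\|\psi\|_a=\|\psi\|+\|a\psi\|$. We show by induction that $\|y_r-\tilde u_r\|_a\to0$. On polynomials in $g$ of bounded degree, (3.3) and its adjoint give
$$
\|NV\psi\|\le C\|\psi\|_a,\qquad\|\Pi\psi\|_a\le C\|\psi\| .
$$
With the convention $\tilde u_{-1}=0$,
$$
N(V\tilde u_r-\Sigma\tilde u_{r-1})=\tilde u_{r+1}+N\Xi_N\tilde u_{r-1}.
$$
The last term vanishes for $r\le1$ and is $O(k^{-1/4})$ otherwise, by Lemma A.1. Hence $\|w_{r+1}-\tilde u_{r+1}\|_a\to0$. By Markov's inequality, the set $\{\chi_{r+1}=0\}$ has measure $O(1/\log k)$.

The bound $\|\mathcal T_r\|_{\rm op}\le Cm^{-1/2}$ in Lemma 5.2 also holds with $P$ replaced by the identity. Combining it with $|\Pi\delta_x|\le Cm^{1/2}$ and (3.2) gives, for $r\ge1$,
$$
\sup_x\big(\mathbb E|\tilde u_r(x)|^2+\mathbb E|\Sigma\tilde u_r(x)|^2\big)\le C .
$$
Since $w_1=\tilde u_1$, we have $\chi_1\equiv1$ for large $k$. For $r\ge1$, we have $a\tilde u_{r+1}=\Sigma\tilde u_r+o(1)$, and $a$ commutes with $\chi_{r+1}$. Therefore $\|(1-\chi_{r+1})\tilde u_{r+1}\|_a\to0$, which closes the induction.

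By (5.1) and Proposition 3.1, the limiting risk is at most $\rho^{L+1}+\delta$ once $T$ is large. For the plane wave, stationarity makes $\mathbb E|w_r(x)|^2$ independent of $x$. All masks then equal one for large $k$.

*Stability.* Layer $r+1$ has
$$
v_{r+1}=(Zy_r,\,y_{r-1}),\qquad K_{r+1}=\chi_{r+1}\big(k^{1/2}N,\,-N\Sigma\big),\qquad h_{r+1}=y_{r+1}.
$$
The kernel is bounded by $Ck^{1/2}m$, and its Hilbert–Schmidt norm is at most $C(km)^{1/2}=Ck^{d/2}$. Each $y_r(x)$ is a polynomial in $g$ of bounded degree with second moment at most $\log k$. Hypercontractivity gives $|y_r(x)|\prec1$.

By (2.1), each $J_{\ell j}$ is a sum of products consisting of $K_j$, bounded deterministic operators, and factors $\Pi V\chi_r\Pi$. Such a factor is a Hermitian Gaussian series $\sum_ig_iF_i$ on $Y$. Its variance satisfies
$$
\sigma^2:=\Big\|\sum_iF_i^2\Big\|_{\rm op}\le\|\Sigma_\Pi\|_{\rm op}\le C .
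$$
The matrix Gaussian inequality [25, Theorem 4.1] states that
$$
\mathbb P\Big(\Big\|\sum_ig_iF_i\Big\|_{\rm op}\ge t\Big)\le2\dim Y\,e^{-t^2/2\sigma^2}.
$$
Thus $\|\Pi V\chi_r\Pi\|_{\rm op}\prec1$, and so $\|J_{\ell j}\|_{\rm HS}\prec k^{d/2}$. ∎

### B.2. Proof of Theorem 4.2(ii)

The case $L=1$ is covered above, so let $L\ge2$ and $n=2^{L-1}$. We compute $\sum_{r\le n}y_r$ with $L$ nonlocal layers.

Work in the Fourier basis of $Y$. By (B.1), each $w_r$ with $r\le n$ is a sum of boundedly many products of at most $n$ matrices, the rightmost being a column. Every factor is affine in $Z$ and has operator norm $\prec1$. Pad the products with identity matrices to length $n$.

Divide $D$ into $(\dim Y)^3$ cells of equal measure, indexed by $(p,q,p')\in\Gamma_T^3$. To multiply matrices $F$ and $F'$, store $F_{pq}$ and $F'_{qp'}$ in separate channels on the cell $(p,q,p')$. A pointwise product, followed by a kernel bounded by $Cm^3$, returns the entries of $FF'$ in either layout.

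The first layer computes all factors from $(Z,1)$. The next $L-1$ layers multiply them along a binary tree. The last kernel also synthesizes the field $\sum_{1\le r\le n}\chi_rw_r$, and the final local map adds $\tilde u_0$.

The number of channels is bounded, all features are $\prec1$, and all kernels are bounded by $k^{3d}$ for large $k$. By B.1, the limiting risk is at most $\rho^{n+1}+\delta$ for large $T$. ∎

### B.3. Proof of Corollary 4.3

Apply Theorem 4.1(i) to each $\mathcal G_X$ and average. This gives the lower bound
$$
\mathbb E\rho^{1+\sum_\ell X_\ell}=\rho\prod_\ell\big(1-(1-\rho)\mathrm p_\ell\big).
$$
The second inequality is Jensen's. The criterion for vanishing risk is the usual one for infinite products.

To attain the bound, use a state consisting of $Z$, a counter $t$, and slots for $y_0,\dots,y_L$. Initially $t=0$ and only $y_0$ is filled. Let $\phi_r$ be a smooth bump equal to one at $r$ and zero at the other integers. Every block adds
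$$
K_{r+1}\big(\phi_r(t)Zy_r,\ \phi_r(t)y_{r-1}\big)
$$
to slot $r+1$, for all $0\le r<L$ in parallel. It also adds one to $t$. The output is the sum of the slots.

After $n$ active blocks, the network has performed exactly $n$ steps of (B.1). The estimates of B.1 show that it is stable, with limiting risk at most $\rho^{n+1}+\delta$. Averaging over $X$ completes the proof. ∎
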